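# Multiplicity of Newton Steps near Strongly Metrically Subregular KKT Points in Piecewise Linear-Quadratic Convex-Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for minimizing $c_0(x)+h(c(x))$, where $h$ is convex and piecewise linear-quadratic (PLQ) and $c_0,c$ are $\mathcal C^2$. Burke and Engle proved that the Newton step is locally unique under nondegeneracy, strict complementarity and second-order sufficiency. For each fixed $h$, we ask how badly uniqueness can fail when the KKT mapping is only strongly metrically subregular. The answer depends on the *defect* $d$, the amount by which the dimension of the local affine hull of $\operatorname{gph}\partial h$ exceeds that of the graph.

The nearby solutions of the Newton equations always lie in an affine set of dimension $d$. For every $h$ there is a problem, whose KKT point need not be a minimizer, for which they include $d+1$ affinely independent isolated points. This linear growth is optimal: for each $d\ge3$, some $\mathcal C^1$ convex PLQ function of defect $d$ never admits more than $38d$ isolated solutions.

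For piecewise linear functions, separable functions and PLQ penalties with $d\geq1$, the lower bound rises to $2^d-1$, even under second-order sufficiency with a unique multiplier. Under these two hypotheses it is exact for separable functions. For general PLQ $h$, the two hypotheses force strong metric regularity if and only if $d\le1$.

**Keywords.** Convex-composite optimization, generalized equations, Newton's method, piecewise linear-quadratic, strong metric subregularity, strong metric regularity.

## 1. Introduction

We examine the local uniqueness of Newton steps for the convex-composite problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\quad c_0(x)+h(c(x)),\tag{$\mathbf P$}$$

where $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, convex and piecewise linear-quadratic (PLQ), and $c_0,c$ are $\mathcal C^2$. The term $c_0$ can be absorbed by using the outer function $(z_0,z)\mapsto z_0+h(z)$. We display it because we hold $h$ fixed and vary the smooth data.

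Let $H(x,y):=\nabla^2c_0(x)+\sum_iy_i\nabla^2c_i(x)$. A Newton step from $(x,y)$ is a solution $(x^+,y^+)$ of

$$\nabla c_0(x)+H(x,y)(x^+-x)+\nabla c(x)^\top y^+=0,\qquad y^+\in\partial h\big(c(x)+\nabla c(x)(x^+-x)\big).\tag{1}$$

These are the first-order conditions of the usual direction-finding subproblem.

Building on Robinson [13] and on Cibulka, Dontchev and Kruger [4], Burke and Engle [3] established two levels of stability for this method. A unique multiplier and second-order sufficiency give strong metric subregularity of the KKT mapping [3, Theorem 5.1]. With $\mathcal C^3$ data, nondegeneracy and strict complementarity, the Newton sequence is also locally unique and converges quadratically [3, Theorem 7.3]. Sarabi [15] later showed that the first set of hypotheses suffices for existence of the steps and superlinear convergence, as Bonnans [2] had shown for nonlinear programming (NLP). What the additional hypotheses chiefly provide, then, is uniqueness.

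Much is known about when a given problem has unique perturbed solutions. Lewis and Zhang [9] treat partly smooth functions, and Hang and Sarabi [8] treat strictly proto-differentiable subgradient mappings. Gfrerer and Outrata [7] and Ouyang and Milzarek [12] give criteria for passing from metric regularity to strong metric regularity. For linear complementarity problems the number of solutions has also been studied, and examples with exponentially many are classical [5, 11]. We know of no earlier lower bound on this number that applies to every PLQ function.

Our goal is to find such a bound and to show that its order is optimal. Near a point $(\bar c,\bar y)$, the graph of $\partial h$ is an $m$-dimensional polyhedral surface. We write the dimension of its local affine hull as $m+d$ and call $d$ the defect. The setting of [3, Theorem 7.3] has $d=0$.

Near any strongly metrically subregular KKT point, the nearby solutions of (1) have affine dimension at most $d$. For every $h$ and every $(\bar c,\bar y)$, we construct a problem in which $d+1$ isolated solutions attain this dimension (Theorem 5.1). Its KKT point need not be a minimizer. Complementarity problems suggest that the true count should be exponential in $d$. This is false for the PLQ class: we construct $\mathcal C^1$ convex functions that never allow more than $38d$ isolated solutions (Theorem 5.2).

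We then impose the hypotheses of [3, Theorem 5.1]. For three standard families of PLQ functions we obtain $2^d-1$ solutions, which is exact in the separable case (Theorem 6.1). For arbitrary PLQ $h$, the uniqueness conclusion of [3] extends to $d=1$ and fails for some problem at every point with $d\ge2$ (Theorem 7.1). We do not settle whether the count at minimizers must grow with $d$ for arbitrary $h$. All our lower bounds concern uniqueness and do not affect the rate of convergence.

Section 2 fixes notation. Section 3 introduces the defect and puts (1) in conic form. Section 4 contains the main geometric argument, which Section 5 applies to strongly metrically subregular KKT points. Section 6 treats minimizers, and Section 7 gives the threshold for strong metric regularity.

## 2. Notation

### 2.1. Variational analysis

We follow [6, 14]. The indicator of a set $C$ is $\delta_C$, its normal cone is $N(\cdot\,|\,C)$, and the polar of a cone is $C^\circ$.

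A mapping $T$ with $0\in T(\bar z)$ is *strongly metrically subregular* there if $\|z-\bar z\|\le\kappa\operatorname{dist}(0,T(z))$ for some $\kappa$ and all $z$ near $\bar z$. It is *strongly metrically regular* there if $T^{-1}$ has a single-valued Lipschitz localization around $0$ for $\bar z$.

Throughout, we fix $h$ and $(\bar c,\bar y)\in\operatorname{gph}\partial h$, and set

$$\varphi:=\tfrac12\,\mathrm d^2h(\bar c\,|\,\bar y),\qquad \Gamma_h:=\operatorname{gph}\partial\varphi.$$

**Proposition 2.1** ([14, Proposition 13.9, Theorem 13.40], [15, Theorem 2.3]). *The function $\varphi$ is proper, convex, PLQ and positively homogeneous of degree two. It equals $\frac12h''(\bar c;\cdot)$ on its domain $N(\bar y\,|\,\partial h(\bar c))$. Near the origin, $\operatorname{gph}\partial h-(\bar c,\bar y)$ coincides with the cone $\Gamma_h$.*

### 2.2. Symplectic linear algebra

On $\mathbb R^m\times\mathbb R^m$ we use the symplectic form

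$$\omega\big((w,\eta),(w',\eta')\big):=\langle\eta,w'\rangle-\langle\eta',w\rangle.$$

For a subspace $K$ of a symplectic space, $K^\omega$ is its $\omega$-orthogonal complement. The subspace is *isotropic* if $K\subset K^\omega$ and *Lagrangian* if $K=K^\omega$. An *affine Lagrangian* is a translate of a Lagrangian subspace, which is called its direction.

We use three standard facts [10, Chapter 2]:

- The graph of a matrix is Lagrangian exactly when the matrix is symmetric.
- For symmetric $Q$, the maps $(w,\eta)\mapsto(w,\eta+Qw)$ and $(w,\eta)\mapsto(w+Q\eta,\eta)$ preserve $\omega$.
- The Lagrangian subspaces that meet a given isotropic subspace only at $0$ form an open dense set.

## 3. The defect and the Newton equations

**Definition 3.1** (Defect). The defect of $h$ at $(\bar c,\bar y)$ is $d:=\dim\operatorname{span}\Gamma_h-m$.

In NLP, $d$ counts the active inequality constraints with zero multiplier. For a sum of Huber losses, it counts the residuals at a junction of the quadratic and linear parts. For $\|\cdot\|_1^2$ at the origin with $m\ge2$, it equals $m$.

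*Remark 1.* The hypotheses of [3, Theorem 7.3] give $d=0$. In the notation of that paper, a pair $(c,y)\in\operatorname{gph}\partial h$ near $(\bar c,\bar y)$ satisfies $y=Q_{k_j}c+b_{k_j}+AP_j\mu$ for an active piece containing $c$, with $\mu$ supported on the constraints active at $c$. Nondegeneracy forces $\mu$ to be near $\bar\mu_j>0$. Hence $A^\top(c-\bar c)=0$, the point $c$ lies in every active piece, and $y\in Q_{k_1}c+b_{k_1}+\operatorname{Ran}A$. These conditions define an affine set of dimension $m$.

Here we read $\bar\mu>0$ as part of the hypothesis. It does not follow from $\bar y\in\operatorname{ri}\partial h(\bar c)$ alone, as the Huber loss at a junction shows.

**Definition 3.2** (KKT mapping). A *problem over* $(\bar c,\bar y)$ is an instance of $\mathbf P$, in any dimension $n$, together with a point $\bar x$ satisfying $c(\bar x)=\bar c$ and $\nabla c_0(\bar x)+\nabla c(\bar x)^\top\bar y=0$. Its KKT mapping is $g+G$, where

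$$g(x,y):=\big(\nabla c_0(x)+\nabla c(x)^\top y,\,-c(x)\big),\qquad G(x,y):=\{0\}\times\partial h^*(y).$$

Regularity properties of $g+G$ are always meant at $(\bar x,\bar y)$ for $0$. We put $\bar H:=H(\bar x,\bar y)$ and $\bar J:=\nabla c(\bar x)$.

For a symmetric $H\in\mathbb R^{n\times n}$ and $J\in\mathbb R^{m\times n}$, define

$$\Phi_{H,J}:\mathbb R^n\times\Gamma_h\to\mathbb R^n\times\mathbb R^m,\qquad \Phi_{H,J}(\xi,w,\eta):=(H\xi+J^\top\eta,\ w-J\xi).$$

**Lemma 3.1.** *The mapping $g+G$ is strongly metrically subregular if and only if $\Phi_{\bar H,\bar J}^{-1}(0)=\{0\}$.*

*In that case, fix a sufficiently small open neighborhood of $(\bar x,\bar y)$, and let $\mathcal N(x,y)$ be the set of solutions of (1) in it. For $(x,y)$ near $(\bar x,\bar y)$, an affine injection maps $\mathcal N(x,y)$ onto a fiber of $\Phi_{H,J}$, where $H=H(x,y)$ and $J=\nabla c(x)$. All points of $\mathcal N(x,y)$ tend to $(\bar x,\bar y)$ as $(x,y)$ does.*

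*Proof.* Put $\xi=x^+-\bar x$, $\eta=y^+-\bar y$ and $w=c(x)+J(x^+-x)-\bar c$. By Proposition 2.1, near $(\bar x,\bar y)$ the equations (1) say that $(w,\eta)\in\Gamma_h$ and

$$\Phi_{H,J}(\xi,w,\eta)=\big(H(x-\bar x)-\nabla c_0(x)-J^\top\bar y,\ \ c(x)-\bar c-J(x-\bar x)\big).\tag{2}$$

Since $G$ is polyhedral, strong metric subregularity holds exactly when $(\bar x,\bar y)$ is an isolated solution of the linearization at $(\bar x,\bar y)$; see [3, Lemma 5.1] and its proof. By homogeneity, this is the stated condition.

Compactness then gives $\kappa>0$ with $\|\Phi_{H,J}(\zeta)\|\ge\kappa\|\zeta\|$ for all $\zeta$ and all $(H,J)$ near $(\bar H,\bar J)$. The right side of (2) tends to zero, so the whole fiber does too. ∎

## 4. Geometry of PLQ Subdifferentials

**Definition 4.1** (Gradient cones). A subset $\Gamma$ of a symplectic space of dimension $2m$ is a *gradient cone* if, in some linear symplectic coordinates, it is the graph of a continuous map $F:\mathbb R^m\to\mathbb R^m$ of the following kind. Finitely many full-dimensional polyhedral cones cover $\mathbb R^m$, and on each of them $F$ is given by a symmetric matrix. Thus $F=\nabla\psi$ for the *potential* $\psi(x)=\frac12\langle x,F(x)\rangle$, which need not be convex.

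A point $z\in\Gamma$ is *regular* if $\Gamma$ coincides near $z$ with a linear subspace $\Lambda(z)$. These subspaces are the *planes* of $\Gamma$, and their intersection $L(\Gamma)$ is its *lineality*.

Regular points are dense, and the planes form a finite set of Lagrangian subspaces. The cone $\Gamma_h$ is a gradient cone, because $(w,\eta)\mapsto(w+\eta,\eta)$ carries it to the graph of the gradient of the Moreau envelope of $\varphi$. That envelope is $\mathcal C^1$ and PLQ [14, Theorem 2.26, Proposition 12.30].

**Definition 4.2** (Crossings). An affine Lagrangian *crosses* $\Gamma$ at $z$ if it contains $z$, the point $z$ is regular, and its direction is complementary to $\Lambda(z)$.

A crossing persists, and moves continuously, under small perturbations of the affine Lagrangian.

**Lemma 4.1.** *Let $\Gamma$ be a gradient cone and $K=L(\Gamma)$.*

*(a) $K=(\operatorname{span}\Gamma)^\omega$ and $\Gamma+K=\Gamma$. In particular, $\dim L(\Gamma_h)=m-d$.*

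*(b) Near each $z\in\Gamma$, the set $\Gamma$ coincides with a gradient cone $\Gamma_z$ such that $z\in L(\Gamma_z)$. The planes of $\Gamma_z$ are those of $\Gamma$ that occur arbitrarily near $z$.*

*(c) There is an isotropic $K'$ with $\dim K'=\dim K$ and $K'\cap K^\omega=\{0\}$. For any such $K'$, the space $W:=(K\oplus K')^\omega$ is symplectic, and $\Gamma=K\oplus\Gamma_1$ for a gradient cone $\Gamma_1\subset W$ with trivial lineality. If $\mathcal A_1$ crosses $\Gamma_1$ at $w$ and $a\in K$, then $a+K'+\mathcal A_1$ crosses $\Gamma$ at $a+w$.*

*Proof.* (a) The span of $\Gamma$ is the sum of its planes, which gives the first identity. If $(e,\eta)\in K$, every matrix of $F$ sends $e$ to $\eta$. Integrating along lines gives $F(x+e)=F(x)+\eta$.

(b) For $z=(x,F(x))$, take the graph of $F'(x;\cdot)$. Its matrices are those of the cones containing $x$, so $z$ lies in its lineality. Near $z$ we have $\Gamma=z+\Gamma_z=\Gamma_z$.

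(c) Subtracting one of the matrices from $F$, we may assume $K=S\times\{0\}$. Then $\{0\}\times S$ is a possible $K'$. By (a), $F$ takes values in $S^\perp$, so the potential is invariant under translation by $S$. Thus $\Gamma/K$ is a gradient cone with trivial lineality in $K^\omega/K\cong S^\perp\times S^\perp$.

For any admissible $K'$, the space $K\oplus K'$ is symplectic and $K^\omega=K\oplus W$. This identifies $W$ with $K^\omega/K$. The last assertion follows from the decomposition $K\oplus K'\oplus W$. ∎

The next result is the core of the general lower bound. Its proof places a small simplex near a most singular nonzero point of $\Gamma$ and finds the remaining vertices elsewhere.

**Proposition 4.1.** *Let $\Gamma$ be a gradient cone with trivial lineality in a space of dimension $2m$. Then some affine Lagrangian crosses $\Gamma$ at $m+1$ affinely independent points.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Choose $a\in\Gamma\setminus\{0\}$ for which $K:=L(\Gamma_a)$ has the least dimension $j$. Then $j\ge1$.

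We first find a point $a'\in K$ near which $\Gamma$ coincides with $\Gamma_a$, and regular points $u_1,\dots,u_j$, such that $K':=\operatorname{span}\{u_i-a'\}$ satisfies

$$K'\text{ is isotropic},\qquad \dim K'=j,\qquad K'\cap K^\omega=\{0\},\qquad K'\cap\Lambda(u_i)=\{0\}\ \text{ for all }i.\tag{3}$$

*Case 1: $j=1$.* Here $K=\mathbb Ra$. By Lemma 4.1(a), $\Gamma$ spans the space, so there is a regular point $u_1$ with $\omega(a,u_1)\ne0$. Take $a'=a$. The vector $u_1-a$ is $\omega$-orthogonal to neither $a$ nor $u_1\in\Lambda(u_1)$, which gives (3).

*Case 2: $j\ge2$.* Choose coordinates in which $K=S\times\{0\}$. Let $\psi$ and $\psi_a$ be the potentials of $\Gamma$ and $\Gamma_a$. The function $\psi_a$ is invariant under translation by $S$.

We claim that $\psi=\psi_a$ near every point of $S\setminus\{0\}$. The set of such points is nonempty and relatively open. Suppose $s\ne0$ is a limit of such points $s^k$. Every plane of $\Gamma_a$ occurs arbitrarily near each $(s^k,0)$, and hence near $(s,0)$. Thus $L(\Gamma_{(s,0)})\subset K$, and minimality gives equality. The potential of $\Gamma_{(s,0)}$ is therefore $S$-invariant. It agrees with $\psi_a$ near $s^k$ for large $k$, so by invariance and homogeneity it agrees with $\psi_a$ everywhere. Hence the set is relatively closed. Since $S\setminus\{0\}$ is connected, the claim follows.

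The function $D:=\psi-\psi_a$ is not identically zero, because $L(\Gamma)=\{0\}$. Choose $x$ with $D(x)\ne0$ that lies on none of the hyperplanes bounding the cones of $F$. Then $x\notin S$, so $j<m$. The points of $x+S$ off these hyperplanes form a dense open subset of $x+S$, and they give regular points of $\Gamma$.

By the claim and homogeneity, the support of $D|_{x+S}$ is bounded. It is a nonempty finite union of polytopes. Let $r$ be a vertex of its convex hull. Both $D|_{x+S}$ and its gradient vanish at $r$, so

$$\psi(r+s)=\psi(r)+\chi(s)\qquad\text{for small }s\in S,\tag{4}$$

where $\chi$ is the potential of a gradient cone in $S\times S$. The function $\chi$ is nonzero and vanishes outside a pointed cone. Hence $S\times\{0\}$ is one of its planes, and $\chi$ is not invariant along any line. The lineality of $\operatorname{gph}\nabla\chi$ is therefore trivial.

Apply the induction hypothesis to $\operatorname{gph}\nabla\chi$. After a perturbation, the affine Lagrangian obtained is the graph of $s\mapsto B(s-s_0)$, with $B$ symmetric and invertible on $S$ and $s_0\ne0$. Among its $j+1$ crossings, choose $s_1,\dots,s_j$ so that the vectors $s_i-s_0$ form a basis of $S$. Then

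$$\nabla\chi(s_i)=B(s_i-s_0),\qquad B-\nabla^2\chi(s_i)\ \text{ is invertible}.\tag{5}$$

Scale all these points so that (4) holds near them. By (5), each $s_i$ is locally an invertible linear function of $s_0$. After a small change of $s_0$, the points

$$u_i:=(r+s_i,\eta_i),\qquad\eta_i:=\nabla\psi(r+s_i),$$

are therefore regular. Put $a':=(s_0,0)$. By the claim, $\Gamma$ and $\Gamma_a$ coincide near $a'$.

We now verify (3). Let $P$ be the orthogonal projection onto $S$. By (4) and (5), $P\eta_i=B(s_i-s_0)$. These vectors are independent, so $\dim K'=j$ and $K'\cap K^\omega=\{0\}$. Euler's identity gives

$$\langle\eta_i,r\rangle=2\psi(r+s_i)-2\chi(s_i)=2\psi(r),$$

which does not depend on $i$. Consequently

$$\omega(u_i-a',u_l-a')=\langle B(s_i-s_0),s_l-s_0\rangle-\langle B(s_l-s_0),s_i-s_0\rangle=0.$$

Finally, $\Lambda(u_i)$ is the graph of $Q:=\nabla^2\psi(r+s_i)$, and $PQ=\nabla^2\chi(s_i)$ on $S$. Since $PQ(r+s_i)=P\eta_i=\nabla^2\chi(s_i)s_i$, we have $PQr=0$. If $\sum_l\lambda_l(u_l-a')\in\Lambda(u_i)$, then $s:=\sum_l\lambda_l(s_l-s_0)$ therefore satisfies $Bs=\nabla^2\chi(s_i)s$. By (5), $s=0$, so every $\lambda_l$ vanishes. This proves (3).

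*Completion of the induction.* Lemma 4.1(c) gives $\Gamma_a=K\oplus\Gamma_1$ with $\Gamma_1\subset W=(K\oplus K')^\omega$. By induction, an affine Lagrangian $w_0+\Pi$ of $W$ crosses $\Gamma_1$ at affinely independent points $w_0,\dots,w_{m-j}$.

For each $i$, the projection of $\Lambda(u_i)\cap(K'\oplus W)$ to $W$ along $K'$ is isotropic. After a perturbation, $\Pi$ meets each of these projections only at $0$. By (3), $K'\oplus\Pi$ is then complementary to every $\Lambda(u_i)$. Set

$$\mathcal A_\varepsilon:=a'+\varepsilon w_0+(K'\oplus\Pi).$$

Then $\mathcal A_0$ crosses $\Gamma$ at each $u_i$. For small $\varepsilon>0$, $\mathcal A_\varepsilon$ therefore crosses $\Gamma$ at points $u_i(\varepsilon)$ that tend to $u_i$. By Lemma 4.1(c), it also crosses $\Gamma$ at the $m-j+1$ points $a'+\varepsilon w_l$.

The differences of the latter points span $\Pi$, while the vectors $u_i(\varepsilon)-a'-\varepsilon w_0$ converge to a basis of $K'$. For small $\varepsilon$, the $m+1$ crossings are affinely independent. ∎

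## 5. Multiplicity under Strong Metric Subregularity

For a symmetric $H\in\mathbb R^{m\times m}$ and $v\in\mathbb R^m$, let

$$\mathcal A(H,v):=\{(w,v-Hw):w\in\mathbb R^m\},\qquad \Sigma(H,v):=\{w: v-Hw\in\partial\varphi(w)\}.$$

We call $(H,v)$ *generic* if the direction of $\mathcal A(H,v)$ is complementary to every plane of $\Gamma_h$ and $\mathcal A(H,v)$ meets $\Gamma_h$ only at regular points. In that case $\Sigma(H,v)$ is finite, and each of its points gives a crossing.

Generic pairs are dense. The first condition holds for a dense set of $H$. The nonregular points lie in finitely many subspaces of dimension less than $m$, so the second condition excludes only finitely many proper subspaces of vectors $v$.

**Definition 5.1** (Model problem). The problem $\mathbf P(H,v)$ has variables $(x,t)\in\mathbb R^m\times\mathbb R$, reference point $(0,0)$, and data

$$c(x,t):=\bar c+x,\qquad c_0(x,t):=-\langle\bar y,x\rangle+\tfrac12\langle x,Hx\rangle+\tfrac12t^2+t^2\langle v,x\rangle.$$

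This is a problem over $(\bar c,\bar y)$. Since $\nabla c$ is surjective, its multiplier is unique and the transversality condition of [3] holds. If $\bar y\in\operatorname{ri}\partial h(\bar c)$, so does strict criticality.

**Lemma 5.1.** *Let $(H,v)$ be generic. The KKT mapping of $\mathbf P(H,v)$ is strongly metrically subregular. For every $(x,t,y)$ near $(0,0,\bar y)$ with $t\ne0$, the set $\mathcal N(x,t,y)$ is in bijection with $\Sigma(H,v)$. Affinely independent points of $\Sigma(H,v)$ correspond to affinely independent Newton steps.*

*Proof.* Here $\bar H=\operatorname{diag}(H,1)$ and $\bar J=[\,I\ \ 0\,]$. Since $\mathcal A(H,0)\cap\Gamma_h=\{0\}$, Lemma 3.1 gives subregularity. With $\eta=y^+-\bar y$, the equations (1) locally read

$$(x^+,\eta)\in\Gamma_h,\qquad Hx^++\eta=\sigma v,\qquad (1+2\langle v,x\rangle)t^+=2t\langle v,x-x^+\rangle,$$

where $\sigma:=t^2-2tt^+$. The last equation gives $\sigma>0$ when $x,x^+$ are small and $t\neq0$. The first two then say that $(x^+,\eta)=\sigma(w,v-Hw)$ for some $w\in\Sigma(H,v)$.

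For each such $w$, the last equation has exactly one solution, given by

$$\sigma=t^2\,\frac{1-2\langle v,x\rangle}{1+2\langle v,x\rangle-4t^2\langle v,w\rangle}.$$

Thus $x^+/t^2\to w$ as $(x,t)\to0$. Since $\Sigma(H,v)$ is finite, the remaining assertions follow. ∎

We can now prove the main result.

**Theorem 5.1.** *Let $h$ be any convex PLQ function, with defect $d$ at $(\bar c,\bar y)$.*

*(a) For every problem over $(\bar c,\bar y)$ whose KKT mapping is strongly metrically subregular, and every $(x,y)$ near $(\bar x,\bar y)$, the set $\mathcal N(x,y)$ lies in an affine set of dimension $d$.*

*(b) There is a model problem whose KKT mapping is strongly metrically subregular and for which $\mathcal N(x,t,y)$ is finite and contains $d+1$ affinely independent points, for every $(x,t,y)$ near $(0,0,\bar y)$ with $t\ne0$.*

*Proof.* (a) Extend $\Phi_{\bar H,\bar J}$ linearly to $\mathbb R^n\times\operatorname{span}\Gamma_h$, which has dimension $n+m+d$. Suppose $(p,-q)$ is orthogonal to its range. Then $\bar Hp+\bar J^\top q=0$, and $\langle\bar Jp,\eta\rangle=\langle q,w\rangle$ for all $(w,\eta)\in\Gamma_h$. By Lemma 4.1(a), $(\bar Jp,q)\in L(\Gamma_h)\subset\Gamma_h$. Hence $\Phi_{\bar H,\bar J}(p,\bar Jp,q)=0$, and Lemma 3.1 gives $p=0$ and $q=0$.

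The extension is therefore surjective, and it remains so for nearby $(H,J)$. Its fibers have dimension $d$, and Lemma 3.1 gives (a).

(b) Lemma 4.1(c) writes $\Gamma_h=L(\Gamma_h)\oplus\Gamma_1$, where $\Gamma_1$ has trivial lineality in a space of dimension $2d$. By Proposition 4.1 and Lemma 4.1(c), some affine Lagrangian crosses $\Gamma_h$ at $d+1$ affinely independent points. Perturb it to $\mathcal A(H,v)$ with $(H,v)$ generic, and apply Lemma 5.1. ∎

### 5.1. Optimality of the linear bound

Let $Z$ be the Zwart–Powell element [16], translated so that its support lies in $[0,3]^2$. It is a nonzero $\mathcal C^1$ function on $\mathbb R^2$. It is quadratic on each of the 36 triangles obtained by drawing both diagonals in the nine unit squares.

**Theorem 5.2.** *For every $d\ge3$ there is a $\mathcal C^1$ convex PLQ function $h:\mathbb R^d\to\mathbb R$ with defect $d$ at $(0,0)$ and at most $38d$ polyhedral pieces. For this $h$, whatever the data $c_0,c$ and the point $(x,y)$, the equations (1) have at most $38d$ isolated solutions.*

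*Proof.* Let $p=d-2$ and define

$$\psi(t,x_0,\dots,x_p):=\begin{cases}\displaystyle t^2\sum_{i=1}^pZ\Big(\frac{x_0}t-3(i-1),\ \frac{x_i}t\Big),&t>0,\\[2mm]0,&t\le0.\end{cases}$$

For $t>0$, both $\psi/t^2$ and $\nabla\psi/t$ are bounded, so $\psi$ is $\mathcal C^1$.

Only the $i$th term can be nonzero on the slab $3(i-1)\le x_0/t\le3i$. In the coordinates $(x_0/t,x_i/t)$, this slab consists of 36 triangles and two half-strips, and $\psi$ is quadratic on the corresponding closed cones. Three further cones, on which $\psi=0$, cover the rest of the space. Thus $\psi$ is PLQ with at most $38p+3\le38d$ pieces.

If $\rho$ is a Lipschitz constant of $\nabla\psi$, then $h:=\psi+\frac\rho2\|\cdot\|^2$ is convex. By homogeneity $\varphi=h$, so $\Gamma_h$ is a shear of $\operatorname{gph}\nabla\psi$.

Since $\mathbb R^d\times\{0\}$ is a plane of $\operatorname{gph}\nabla\psi$, any element of its lineality has the form $(e,0)$, with $\psi$ invariant along $e$. The open sets $U_i$ on which the individual terms are nonzero are pairwise disjoint. A line in direction $e$ that meets $U_i$ therefore stays in $U_i$. The projection of $U_i$ to the coordinates $(t,x_0,x_i)$ contains no line, so these three coordinates of $e$ vanish. As this holds for every $i$, we get $e=0$, and the defect is $d$.

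Finally, the solutions of (1) for which $c(x)+\nabla c(x)(x^+-x)$ lies in a given piece form a convex set. Each piece contributes at most one isolated solution. ∎

*Remark 2.* Every Rockafellar–Wets representation [3, Theorem 6.1] of this function has at least $2^d$ pieces. If $e$ lies in all the representing hyperplanes through the origin, then small multiples of $e$ lie in every piece containing the origin. Hence $(e,\nabla h(e))\in L(\Gamma_h)=\{0\}$. So $d$ of these hyperplanes are independent, and each piece lies in one of the $2^d$ orthants they determine.

## 6. Multiplicity at Strong Local Minimizers

We now impose the hypotheses of [3, Theorem 5.1].

**Assumption 1.** The multiplier $\bar y$ is unique, and the second-order sufficient condition of [3, Theorem 4.3] holds at $\bar x$. By Proposition 2.1, these conditions are equivalent to

$$\operatorname{Null}(\bar J^\top)\cap\partial\varphi(0)=\{0\},\qquad 2\varphi(\bar J\xi)+\langle\xi,\bar H\xi\rangle>0\quad\text{for all }\xi\ne0.\tag{6}$$

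To speak of topological degree, we identify $\Gamma_h$ with $\mathbb R^m$ through $(w,\eta)\mapsto w+\eta$. The next lemma follows from a standard homotopy argument, given in the appendix.

**Lemma 6.1.** *Under (6), $\Phi_{\bar H,\bar J}$ vanishes only at the origin and has degree $\pm1$. The same holds for $\Phi_{H,J}$ when $(H,J)$ is near $(\bar H,\bar J)$.*

**Definition 6.1.** Let $\theta$ be proper, convex, PLQ and positively homogeneous of degree two. A symmetric matrix $H$ is *positive for* $\theta$ if $2\theta(w)+\langle w,Hw\rangle>0$ for all $w\ne0$. We write $\theta\in\mathcal C_p$ if, for some such $H$ and some $v$, the affine Lagrangian $\mathcal A(H,v)$ crosses $\operatorname{gph}\partial\theta$ at $p$ or more points.

Positivity is an open condition on $H$, so $(H,v)$ may be taken generic. If $\varphi\in\mathcal C_p$, Lemma 5.1 then gives a model problem that satisfies Assumption 1 and has at least $p$ Newton steps.

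Membership in $\mathcal C_p$ is preserved by positive scaling, by invertible linear changes of variable, and by adding a positive semidefinite quadratic form. In each case one transforms $(H,v)$ accordingly.

**Lemma 6.2.** *Let $\theta_k$ and $\theta$ be as in Definition 6.1, and suppose $\theta_k$ epi-converges to $\theta\in\mathcal C_p$. Then $\theta_k\in\mathcal C_p$ for all large $k$.*

*Proof.* Take $(H,v)$ for $\theta$. Epi-convergence and compactness of the unit sphere show that $H$ is positive for $\theta_k$ when $k$ is large.

The intersections of $\mathcal A(H,v)$ with $\operatorname{gph}\partial\theta$ correspond to the zeros of

$$u\mapsto u+(H-I)\operatorname{prox}_\theta(u)-v.$$

Near a crossing, this map is affine and invertible. The proximal mappings of $\theta_k$ converge to that of $\theta$ uniformly on bounded sets [14, Theorems 12.32 and 12.35]. By stability of the degree, the corresponding map for $\theta_k$ has a zero in each of $p$ disjoint balls when $k$ is large. This persists under small changes of $(H,v)$. Choose such a change that is generic for $\theta_k$. ∎

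For a polyhedral cone $C\subset\mathbb R^m$, put $s(C):=\dim C+\dim C^\circ-m$. This is the dimension of $C$ modulo its largest subspace. The next proof combines a classical complementarity example (compare [5, 11]) with a rescaling of convex cones in the manner of Benzécri [1].

**Lemma 6.3.** *If $C$ is a polyhedral cone and $s=s(C)\ge1$, then $\delta_C\in\mathcal C_{2^s-1}$.*

*Proof.* In suitable coordinates, $C=C_0\times\mathbb R^l\times\{0\}$, where $C_0\subset\mathbb R^s$ is pointed and has interior. Taking $H=I$ and $v=0$ on the last two factors reduces the claim to $C_0$.

First let $C_0=\mathbb R^s_+$. Take $H=2\mathbf 1\mathbf 1^\top-I$ and $v=\mathbf 1$, so that $\langle w,Hw\rangle\ge\|w\|^2$ on $C_0$. For an index set of size $k\ge1$, let $w$ equal $1/(2k-1)$ on that set and $0$ elsewhere. Then $v-Hw$ vanishes on the set and is negative elsewhere. Every principal submatrix of $H$ is invertible, so these $2^s-1$ points give crossings.

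For general $C_0$, choose faces $\{0\}=F_0\subset F_1\subset\dots\subset F_s=C_0$ with $\dim F_i=i$, and a basis $e_i\in\operatorname{ri}F_i$. The cone

$$C^\varepsilon:=\Big\{w:\sum_i\varepsilon^iw_ie_i\in C_0\Big\}$$

is linearly equivalent to $C_0$ and contains $\mathbb R^s_+$. Let $\lambda_i$ be a linear functional that is nonnegative on $C_0$ and vanishes there exactly on $F_{i-1}$. Then $\lambda_i(e_i)>0$, and every $w\in C^\varepsilon$ satisfies

$$\lambda_i(e_i)w_i+\sum_{k>i}\varepsilon^{k-i}\lambda_i(e_k)w_k\ge0.$$

Hence $C^\varepsilon\to\mathbb R^s_+$ as $\varepsilon\downarrow0$, and Lemma 6.2 applies. ∎

By a *PLQ penalty* we mean a function

$$h(z)=\sup_{y\in Y}\big\{\langle y,z\rangle-\tfrac12\langle y,By\rangle\big\},$$

where $Y$ is a nonempty polyhedron and $B$ is symmetric positive semidefinite [14, Example 11.18]. A function is *separable* if it is a sum of functions of the individual coordinates.

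**Theorem 6.1.** *Let $h$ be convex PLQ, with defect $d\geq1$ at $(\bar c,\bar y)$.*

*(a) Suppose $h$ is piecewise linear, separable, or a PLQ penalty. Then some model problem satisfying Assumption 1 has at least $2^d-1$ isolated points in $\mathcal N(x,t,y)$, for every $(x,t,y)$ near $(0,0,\bar y)$ with $t\ne0$.*

*(b) For arbitrary $h$, the same conclusion holds with $2^s-1$ points if the smallest face of $\partial h(\bar c)$ containing $\bar y$ has codimension $s\ge1$ in $\partial h(\bar c)$.*

*(c) If $h$ is separable, then for every problem over $(\bar c,\bar y)$ satisfying Assumption 1 and every $(x,y)$ near $(\bar x,\bar y)$, the set $\mathcal N(x,y)$ has at most $2^d-1$ isolated points.*

*Proof.* (a) In each case we write $\varphi=\varphi_0+\frac12\langle\cdot,Q\,\cdot\rangle$, where $Q\succeq0$ and $\varphi_0$ is convex with a polyhedral zero set $C$ satisfying $s(C)=d$. We use the identity

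$$\operatorname{span}\operatorname{gph}N(\cdot\,|\,C)=\operatorname{span}C\times\operatorname{span}C^\circ.$$

If $h$ is piecewise linear, then $\varphi=\delta_C$ for a polyhedral cone $C$, and we take $Q=0$.

If $h$ is a PLQ penalty, then $\partial h^*=B+N(\cdot\,|\,Y)$. Proposition 2.1, applied to $\delta_Y$, gives a polyhedral cone $C'$ with

$$\Gamma_h=\{(B\eta+u,\eta):\eta\in C',\ u\in N(\eta\,|\,C')\}.$$

Thus $d=s(C')$, and the zero set of $\varphi$ is $C=(C')^\circ$. Again take $Q=0$.

If $h$ is separable, each summand of $\varphi$ has curvatures $\alpha_i^+,\alpha_i^-\in[0,\infty]$ on the two half-lines, and $d$ counts the indices with $\alpha_i^+\ne\alpha_i^-$. Let $Q$ be diagonal with entries $\min\{\alpha_i^+,\alpha_i^-\}$, replacing infinite entries by $0$. Then $C$ is the product of $d$ half-lines and a subspace.

As $\lambda\to\infty$, the functions $\lambda\varphi_0$ increase to $\delta_C$, and so they epi-converge to it. Lemmas 6.2 and 6.3 give $\varphi_0\in\mathcal C_{2^d-1}$. Hence $\varphi\in\mathcal C_{2^d-1}$.

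(b) The cone $C=\operatorname{dom}\varphi=N(\bar y\,|\,\partial h(\bar c))$ has $s(C)=s$. As $\lambda\downarrow0$, the functions $\lambda\varphi$ epi-converge to $\delta_C$. The same two lemmas apply.

(c) The cone $\Gamma_h$ is a product of planar cones. Of these, $d$ consist of two non-opposite rays, and the others are lines. Thus $\Gamma_h$ is a union of $2^d$ convex cones, and every relative boundary point of one belongs to another. Each cone contributes a convex subset to the fiber in Lemma 3.1, and so at most one isolated point.

Suppose there are $2^d$ isolated points. Then they make up the whole fiber, and each belongs to exactly one cone. Near each of them $\Phi_{H,J}$ is linear, and it is invertible because the point is isolated. The degree is then a sum of $2^d$ signs, which is even. This contradicts Lemma 6.1. ∎

## 7. The Threshold for Strong Metric Regularity

For a general $\mathcal C^1$ function $h$, Theorem 6.1 gives no bound. The next lemma supplies nonconvex model problems satisfying Assumption 1 whenever $d\ge2$.

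**Lemma 7.1.** *Suppose $\varphi+\frac12\langle\cdot,H\,\cdot\rangle$ is convex for every $H$ that is positive for $\varphi$. Then $d\le1$.*

*Proof.* Let $e\ne0$, and let $\kappa<\min\{\varphi(e),\varphi(-e)\}$ be real. By lower semicontinuity and compactness,

$$\varphi(w)-\kappa\frac{\langle e,w\rangle^2}{\|e\|^4}+M\operatorname{dist}^2(w,\mathbb Re)>0\qquad\text{for all }w\ne0$$

when $M$ is large. The hypothesis then shows that

$$t\mapsto\varphi(z+te)-\kappa t^2\quad\text{is convex for every }z.\tag{7}$$

Put $X:=\operatorname{span}\operatorname{dom}\varphi$. For $e\in X$ and $z\in\operatorname{ri}\operatorname{dom}\varphi$, property (7) cannot hold for arbitrarily large $\kappa$. So one of $\varphi(\pm e)$ is finite.

Let $E$ be the set of nonzero $e\in\operatorname{ri}\operatorname{dom}\varphi$ at which $\varphi(e)\le\varphi(-e)$ and $\varphi|_X$ has a gradient $\gamma(e)\in X$. We may assume $X\neq\{0\}$, since otherwise $d=0$. Then $E\cup(-E)$ has full measure in $X$.

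Take $e\in E$ and $(z,\eta)\in\Gamma_h$. Letting $\kappa\uparrow\varphi(e)$ in (7) shows that $\chi(t):=\varphi(z+te)-t^2\varphi(e)$ is convex. Its right derivative at $0$ is at least $\langle\eta,e\rangle$, while

$$\chi(t)/t=t\big(\varphi(e+z/t)-\varphi(e)\big)\to\langle\gamma(e),z\rangle\qquad\text{as }t\to\infty.$$

Therefore

$$\langle\eta,e\rangle\le\langle\gamma(e),z\rangle.\tag{8}$$

Applying (8) in both orders to $e,e'\in E$ gives $\langle\gamma(e'),e\rangle=\langle\gamma(e),e'\rangle$. Since $E$ spans $X$, it follows that $\gamma(e)=Qe$ on $E$ for a symmetric operator $Q$ on $X$.

Let $P$ be the orthogonal projection onto $X$. Now (8) says that $P\eta-Qz$ lies in the polar of $E$ in $X$. This polar is contained in a line. Indeed, if it contained independent vectors $a$ and $b$, the nonempty open set $\{e\in X:\langle a,e\rangle>0>\langle b,e\rangle\}$ would miss $E\cup(-E)$. Hence, for some $a$,

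$$\Gamma_h\subset\{(z,\ Qz+\tau a+u):z\in X,\ \tau\in\mathbb R,\ u\in X^\perp\}.$$

This subspace has dimension at most $m+1$. ∎

**Theorem 7.1.** *Let $h$ be convex PLQ, with defect $d$ at $(\bar c,\bar y)$.*

*(a) If $d\le1$, every problem over $(\bar c,\bar y)$ satisfying Assumption 1 has a strongly metrically regular KKT mapping.*

*(b) If $d\ge2$, some model problem satisfying Assumption 1 has at least three isolated points in $\mathcal N(x,t,y)$, for every $(x,t,y)$ near $(0,0,\bar y)$ with $t\ne0$. Its KKT mapping is not strongly metrically regular.*

*Proof.* (a) If $d=0$, then $\Gamma_h$ is a subspace and $\Phi_{\bar H,\bar J}$ is a linear isomorphism.

If $d=1$, Lemma 4.1(c) shows that $\mathbb R^n\times\Gamma_h$ consists of two half-spaces of dimension $n+m$ with a common boundary. The linear map defining $\Phi_{\bar H,\bar J}$ is injective on the span of each, since a null vector or its negative would lie in the half-space. The two images are half-spaces with a common boundary. They are opposite, because a map of nonzero degree is surjective. Hence $\Phi_{\bar H,\bar J}$ is a bijection with a piecewise linear inverse.

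In both cases, Proposition 2.1 shows that the linearization of $g+G$ is strongly metrically regular. By Robinson's theorem ([13], [6, Section 3G]), so is $g+G$.

(b) By Lemma 7.1, there is an $H$ that is positive for $\varphi$ and for which $\psi:=\varphi+\frac12\langle\cdot,H\,\cdot\rangle$ is not convex. Both conditions are open. We may therefore assume that $\mathcal A(H,0)$ is complementary to every plane of $\Gamma_h$, so that every $\Sigma(H,v)$ is finite.

We claim that $\psi-\langle v,\cdot\rangle$ has two minimizers for some $v$. Since $\psi$ is continuous on its domain, it exceeds its convex hull at some $w\in\operatorname{ri}\operatorname{dom}\varphi$. Since $\psi$ grows quadratically, the value of the hull at $w$ is attained by a convex combination [14, Corollary 3.47], which must involve at least two distinct points. If $v$ is a subgradient of the hull at $w$, all these points minimize $\psi-\langle v,\cdot\rangle$.

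The minimizers lie in the finite set $\Sigma(H,v)$, so they are strict. They persist as local minimizers under small changes of $v$, and we may take $(H,v)$ generic. By Lemma 6.1 with $\bar J=I$ and $\bar H=H$, the number of crossings is odd. It is thus at least three, and Lemma 5.1 gives the first assertion.

Finally, $\Sigma(H,\tau v)=\tau\Sigma(H,v)$ for $\tau>0$. The inverse of the linearization therefore has no single-valued localization, and strong metric regularity fails. ∎

*Remark 3.* When $d\le1$ and the second derivatives of the data are locally Lipschitz, Theorem 7.1(a) and [6, Theorem 6D.2] give a locally unique, quadratically convergent Newton sequence under Assumption 1 alone. By Theorem 7.1(b), no weaker condition on $(h,\bar c,\bar y)$ guarantees uniqueness.

*Remark 4.* For arbitrary $h$ with $d\ge2$, our lower bound under Assumption 1 is $\max\{3,2^s-1\}$, with $s$ as in Theorem 6.1(b). The construction in Proposition 4.1 does not control the positivity of $H$. By Theorem 5.2, a bound valid for all $h$ can be at most linear in $d$. We leave open whether a linear bound holds under Assumption 1.

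## References

[1] J.-P. Benzécri. Sur les variétés localement affines et localement projectives. *Bull. Soc. Math. France*, 88, 1960.

[2] J. F. Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Appl. Math. Optim.*, 29, 1994.

[3] J. V. Burke and A. Engle. Strong metric (sub)regularity of KKT mappings for piecewise linear-quadratic convex-composite optimization. arXiv:1805.01073, 2018.

[4] R. Cibulka, A. L. Dontchev, and A. Y. Kruger. Strong metric subregularity of mappings in variational analysis and optimization. *J. Math. Anal. Appl.*, 457, 2018.

[5] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[6] A. L. Dontchev and R. T. Rockafellar. *Implicit Functions and Solution Mappings*. Springer, second edition, 2014.

[7] H. Gfrerer and J. V. Outrata. Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684, 2026.

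[8] N. T. V. Hang and E. Sarabi. Smoothness of subgradient mappings and its applications in parametric optimization. arXiv:2311.06026, 2023.

[9] A. S. Lewis and S. Zhang. Partial smoothness, tilt stability, and generalized Hessians. *SIAM J. Optim.*, 23, 2013.

[10] D. McDuff and D. Salamon. *Introduction to Symplectic Topology*. Oxford University Press, third edition, 2017.

[11] K. G. Murty. On the number of solutions to the complementarity problem and spanning properties of complementary cones. *Linear Algebra Appl.*, 5, 1972.

[12] W. Ouyang and A. Milzarek. From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials. arXiv:2611.17164, 2026.

[13] S. M. Robinson. Strongly regular generalized equations. *Math. Oper. Res.*, 5, 1980.

[14] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[15] M. E. Sarabi. Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization. *Set-Valued Var. Anal.*, 30, 2022. arXiv:2007.06187.

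[16] P. B. Zwart. Multivariate splines with nondegenerate partitions. *SIAM J. Numer. Anal.*, 10, 1973.

## 8. Appendix

*Proof of Lemma 6.1.* For $\tau\ge0$, put $H_\tau:=\bar H+\tau I$ and $\Phi_\tau:=\Phi_{H_\tau,\bar J}$. Homogeneity gives $\langle\eta,w\rangle=2\varphi(w)$ on $\Gamma_h$. If $\Phi_\tau(\xi,w,\eta)=0$, then

$$\langle\xi,H_\tau\xi\rangle+2\varphi(\bar J\xi)=0.$$

By (6), first $\xi=0$, and then $w=0$ and $\eta=0$. So the positively homogeneous maps $\Phi_\tau$ are proper and have a common degree. By compactness of the unit sphere, $\Phi_{H,J}$ also vanishes only at the origin and has this degree when $(H,J)$ is near $(\bar H,\bar J)$.

Choose $\tau$ so that $H_\tau$ is positive definite. Since $\partial\varphi(0)=(\operatorname{dom}\varphi)^\circ$, the first condition in (6) shows that the polyhedral cone $\operatorname{Ran}\bar J+\operatorname{dom}\varphi$ is all of $\mathbb R^m$. For every $(p,q)$, the function

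$$\xi\mapsto\tfrac12\langle\xi,H_\tau\xi\rangle-\langle p,\xi\rangle+\varphi(\bar J\xi+q)$$

is therefore proper, closed and strongly convex. Its minimizer and the PLQ chain rule [14, Exercise 10.22] give a point of $\Phi_\tau^{-1}(p,q)$.

By monotonicity of $\partial\varphi$, all points of this fiber share the same $\xi$ and $w$, and their components $\eta$ form a convex set. Over a regular value the fiber is also finite, so it is a single point. Hence the degree is $\pm1$. ∎
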